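# A polylogarithmic multicriteria approximation for the Distance Critical Node Problem over planar graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Distance Critical Node Problem over planar graphs whose pair weights, edge weights and cancellation costs are polynomially bounded integers. For every fixed $\varepsilon>0$ we give a deterministic quasi-polynomial time algorithm that exceeds the budget by a polylogarithmic factor. Once the distances in its solution are multiplied by an absolute constant, its objective value is at most $1+\varepsilon$ times the optimum. The same set of nodes has this property for all non-increasing distance functions. With the enlarged budget, we obtain a constant-factor approximation for the minimisation of network efficiency. We also obtain a bicriteria approximation for length-bounded multicut over planar graphs.

**Keywords:** Critical Node Problem, Planar graphs, Length-bounded multicut, Approximation algorithms, Series-parallel composition.

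## 1 Introduction

The Critical Node Problem (CNP) asks which nodes should be removed from a network, within a budget, to leave as few connected pairs as possible [3]. In many applications a pair matters less when its ends are far apart. This led Veremyev et al. [21] to the Distance Critical Node Problem (D-CNP).

An instance consists of an undirected graph $G=(V,E)$, integer edge weights $w_{ij}>0$, cancellation costs $k_i>0$, pair weights $c_{ij}\ge0$, and a budget $K\ge 1$. Costs and pair weights are also integers. Let $d_S(i,j)$ be the distance between $i$ and $j$ in $G-S$. It is infinite if no path exists, in particular if $i$ or $j$ is deleted. Given a non-negative, non-increasing function $f$ on $[1,\infty]$ with $f(\infty)=0$, the problem is

$$\mathrm{OPT}_f=\min\Big\{\sum_{i<j}c_{ij}f(d_S(i,j))\ :\ S\subseteq V,\ k(S)\le K\Big\}.\tag{1}$$

Standard choices are the threshold function, equal to 1 exactly when $d\le l$ (*Class 1* in [2]), the linear function $M-d$ (*Class 2*), the exponential $p^d$ (*Class 3*) and the efficiency $1/d$.

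With unit pair weights, the CNP is polynomially solvable over trees [8] and graphs of bounded tree-width [1]. Aringhieri et al. [2] solve the D-CNP over paths, and treat particular functions over trees and series-parallel graphs. They ask for other graph classes on which the problem can be handled. Gaspers and Lau [11] study the efficiency over trees.

Class 1 contains the length-bounded multicut problem, where all paths of length at most $l$ between given pairs must be destroyed. Already for one pair and unit edge weights, the ratio obtained in [4] is $O(\min\{l,n/l\})$, where $n=|V|$. In general graphs, the Unique Games Conjecture excludes a constant ratio even with a constant loss in $l$ [18]. Hardness over planar digraphs is shown in [19]. Algorithms whose running time or ratio depends on $l$ or on the tree-width appear in [10, 17].

Polylogarithmic ratios are known over planar graphs for related problems, such as directed multicut [6] and the design of networks with short paths [13]. Length-constrained expander decompositions [12] lengthen edges fractionally instead of deleting them. We know of no published sub-polynomial guarantee for the planar D-CNP with long-range distance functions, even if a constant factor may be lost in the distances.

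The usual approach to multicut, which rounds the fractional cover of the paths, fails here. The following example is in the spirit of [4]. Take nodes $v_0,\dots,v_q$ of cost $q$. Join consecutive ones by an edge of weight $q^2$ and by a path of length 2 whose middle node costs 1. Every $v_0$–$v_q$ path of length at most $l=q^3/2$ contains at least $q/2$ middle nodes, so there is a fractional cover of cost 2. For any constant $\sigma$, however, raising the distance above $l/\sigma$ costs $\Omega(q)$. This graph is series-parallel.

We prove that this gap can be overcome over all planar graphs. Let $N\ge4$ bound the sum of all edge weights, costs and pair weights, and let $0<\varepsilon\le1$. In time $2^{O(\log^3N)}$ we find a set $X$ of cost $K\varepsilon^{-4}(\log N)^{O(1)}$ such that

$$\sum_{i<j}c_{ij}\,f\big(\sigma\, d_X(i,j)\big)\le(1+\varepsilon)\,\mathrm{OPT}_f\qquad\text{for every } f,\tag{2}$$

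where $\sigma$ is an absolute constant (Theorem 1 and Corollary 1). The budget, the distances and the objective are thus all relaxed. The running time is quasi-polynomial when the data are polynomially bounded.

The idea is to make the remaining distances stable. After a moderately expensive deletion, no cheap set should be able to push much weight away from a given set of sources. A single node is a poor source, because it can often be isolated cheaply. We therefore use the boundaries of large connected sets, and rely on planarity to show that nodes which stay close to three such sets fall into at most two tight clusters.

Several ingredients are borrowed. The $K_{3,3}$ argument descends from Klein, Plotkin and Rao [15]. We use the duality between potentials and circulations [14], and an averaging argument similar to the spiders of Klein and Ravi [16]. Our recursion combines the recursive greedy method [7] with exponential prices [20]. Dynamic programs with packing constraints are treated in general in [5].

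From now on $G$ is planar and logarithms are binary. We may assume that all edge weights are 1. Indeed, subdivide each edge, and give the new nodes zero pair weights and the cost of one of its ends. In a solution, a new node can be replaced by that end without raising the cost or lowering any distance between original nodes. After squaring $N$, the number of nodes, the total cost and the total pair weight are at most $N$. We identify a set of nodes with the subgraph it induces.

Section 2 stabilises the distances from one set of sources. Section 3 covers the graph with stable cells. Section 4 treats all pairs and proves (2), and Section 5 concludes.

## 2 Distances from a set of sources

Let $H$ be an induced subgraph of $G$. A set $A\subseteq V(H)$ is a *source set* if $H$ remains planar when a new node adjacent to all of $A$ is added. A single node is a source set. So is any set of neighbours of a connected set disjoint from $H$. We write $d_{H-Y}(A,t)$ for the distance from $A\setminus Y$ to $t$ in $H-Y$. Node weights $b$ are always non-negative integers with total $b(H)\le2N$.

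**Proposition 1:** There is $\rho=O(\log^8N)$ with the following property. Given $H$, a source set $A$, weights $b$, an integer $L\ge0$ and a rational $\lambda>0$, one can compute in time $2^{O(\log^3N)}$ a set $X\subseteq V(H)$ with $k(X)\le\rho\lambda\, b(H)$ such that, for every set $S$,

$$b\{t:\ d_{H-X}(A,t)\le L<d_{H-X-S}(A,t)\}\le k(S\cap H)/\lambda.\tag{3}$$

The set $X$ is built by repeating the following step.

**Lemma 1:** Suppose that $b$ is supported on nodes reachable from $A$. Let $\delta\le2N$ be a power of two and let $0<\lambda\le N^2$. Define

$$\mathrm{gain}(Y)=\sum_{t:\,b_t>0} b_t\min\Big\{1,\frac{d_{H-Y}(A,t)-d_H(A,t)}{\delta}\Big\}.$$

Assume that deleting some set $S$ increases the distance from $A$ by at least $\delta$ for nodes of total weight greater than $k(S)/\lambda$. Then one can find, in time $2^{O(\log^3N)}$, a set $Y$ with $\mathrm{gain}(Y)>k(Y)/(\rho_0\lambda)$, where $\rho_0=O(\log^6N)$.

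Sections 2.1 to 2.3 prove this lemma.

### 2.1 Auxiliary graphs and series-parallel terms

Remove the nodes not reachable from $A$ and put $d(t)=d_H(A,t)$. Add a node $r$ adjacent to $A$, attach a new leaf $t'$ to each node $t$ of $H$, and fix a plane embedding. Then replace every node $u$ of $H$ by a cycle, its *ring*, with one vertex for each incident edge. The ring bounds a new face $z_u$. Call the resulting connected plane graph $\Gamma$, and let $m=2\lceil\log|V(\Gamma)|\rceil$.

Each edge consists of two opposite *darts*. For an edge $uv$ of $H$, the dart from the ring of $u$ to the ring of $v$ has length $m(1+d(u)-d(v))\ge0$. All other darts have length zero. Let $\varphi_Y$ denote the distance from $r$ after the ring edges of the nodes in $Y$ are removed. Lengths telescope along paths, so

$$\varphi_Y(t')=m\big(d_{H-Y}(A,t)-d(t)\big).\tag{4}$$

For a node $v$ of $H$, obtain $\Gamma_v$ from $\Gamma$ by placing a hub in $z_v$ and joining it to all vertices of the ring of $v$. All darts of the resulting *wheel* get length $\delta$. A dart of $\Gamma_v$ is *ordinary* unless it lies on the ring of a node $u\ne v$. The face $z_u$ has cost $k_u$ for $u\neq v$, and all other faces have cost zero.

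The dual of $\Gamma_v$ has one arc for each dart $(p,q)$, oriented with $q$ on its left. We discard the arcs of ordinary darts of length zero. There are two kinds of *resources*:

- Each ordinary dart of positive length is a resource whose capacity is that length. It is loaded by its dual arc.
- Each face $z_u$ with $u\ne v$ is a resource of capacity $\delta$. It is loaded by the arcs entering it.

Every arc loads at most one resource.

We assemble multisets of arcs by series and parallel operations. A *term* is either *closed* or has a type $(y,z,a)$, where $y,z$ are faces and $a\le\delta$ is a power of two. The terms of height zero are the empty closed term and the single arcs. An arc from $y$ to $z$ has type $(y,z,1)$. These terms cost nothing. Other terms are formed by three operations:

- *Series:* terms of types $(y,x,a)$ and $(x,z,a)$ give a term of type $(y,z,a)$, and we pay for the face $x$.
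- *Parallel:* two terms of type $(y,z,a/2)$ give a term of type $(y,z,a)$. Two closed terms give a closed term.
- *Closing:* a term of type $(x,x,a)$ gives a closed term, and we pay for $x$.

The cost of a term is the sum of all its payments, and its height is that of its expression tree. A closed term is a circulation $g$, and every face it visits has been paid for. By planar duality there is a unique integer function $h$ on $V(\Gamma_v)$ with

$$h(r)=0,\qquad h(q)-h(p)=g(p,q)-g(q,p)\ \text{ for every dart }(p,q).$$

The *profit* of the term is $\pi=\sum_tb_th(t')$. Summing along the paths of a fixed spanning tree expresses $\pi$ as a linear function of $g$, with coefficients of absolute value at most $b(H)$. We use this linear function to define the profit of all terms.

### 2.2 Existence of a profitable term

**Lemma 2:** Put $\beta=2(1+\log\delta)$. Under the assumption of Lemma 1, there are a node $v$, a number $\kappa\ge1$ and a closed term $\tau^*$ of $\Gamma_v$ such that $\tau^*$ has height at most $\Delta=O(\log^2N)$, respects all capacities, and satisfies

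$$k_v+\mathrm{cost}(\tau^*)\le\beta\kappa,\qquad \pi(\tau^*)>\frac{\delta\kappa}{4\lambda}.$$

*Proof.* Let $\varphi=\varphi_S$ and $U=\{t:\varphi(t')\ge m\delta\}$. By (4), $b(U)>k(S)/\lambda$. For an integer $s\ge1$, a *component of level $s$* is a connected component of the subgraph of $\Gamma$ induced by $\{\varphi\ge s\}$. The set $\{\varphi<s\}$ is connected and contains $r$. Hence the complement of every component is connected.

*Chains.* Divide the levels $1,\dots,m\delta$ into $m$ windows of $\delta$ consecutive levels. For $t\in U$, the components containing $t'$ are nested. Call a window good for $t$ if its last such component has more than half as many vertices as its first. At most $\log|V(\Gamma)|\le m/2$ windows are not good for $t$. So some window is good for a set $U'\subseteq U$ of weight greater than $k(S)/(2\lambda)$.

In this window, each $t\in U'$ defines a *chain* of components $C_1\supseteq\dots\supseteq C_\delta$. Two chains with the same $C_1$ have intersecting sets $C_\delta$, so they coincide. Distinct chains are therefore disjoint. The weight of a chain is the total weight of the nodes of $U'$ that define it.

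*Choice of $v$.* Form a bipartite graph by joining a chain to $u\in S$ whenever the ring of $u$ meets $C_1$. Every chain has a neighbour. Indeed, $\Gamma$ has a path of length zero from $r$ to $t'$, and it can enter $C_1$ only through a ring edge of a node of $S$.

This bipartite graph is a forest. A cycle in it would give a simple closed curve running inside the sets $C_1$ and across faces $z_u$. Let $s$ be the first level of the window. Where the curve crosses $z_u$, it joins two different components of level $s$. Each of the two ring paths between its ends thus contains a vertex with $\varphi<s$. These two vertices lie on opposite sides of the curve. This is impossible, since $\{\varphi<s\}$ is connected and avoids the curve.

Root each tree of the forest at a node of $S$. For $v\in S$, let $\mathcal F_v$ be the set of its child chains. Let $\kappa_v$ be $k_v$ plus the cost of the children of these chains. Then $\sum_v\kappa_v\le2k(S)$. We can therefore fix $v$ such that the weight of $\mathcal F_v$ exceeds $\kappa_v/(4\lambda)$. Put $\kappa=\kappa_v$.

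*Capacities.* Pass to $\Gamma_v$, adding the hub to each set $C$ of these chains that contains the whole ring of $v$. Both $C$ and its complement are still connected. The arcs dual to the darts entering $C$ thus form a simple directed cycle. The sum of all these cycles has potential $h=\sum_C\mathbf 1_C$, so its profit exceeds $\delta\kappa/(4\lambda)$.

An ordinary dart $(p,q)$ outside the wheel enters a component of level $s$ only if $\varphi(p)<s\le\varphi(q)$. Its load is therefore at most its length. A dart of the wheel has load at most $\delta$, because every vertex lies in at most $\delta$ of the sets. A face $z_u$ with $u\ne v$ lies on a cycle of a chain only if $\varphi$ is not constant on the ring of $u$ and this ring meets $C_1$. In that case $u$ is a child of the chain. So only one chain visits $z_u$, and the load of $z_u$ is at most $\delta$.

*The term of a chain.* Let $Z_1,\dots,Z_\delta$ be the cycles of a chain. They have two properties.

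(a) The indices $s$ for which a given face lies on $Z_s$ form an interval. This holds because a face lies on $Z_s$ exactly when it has vertices both inside and outside $C_s$.

(b) Any two of the cycles visit their common faces in the same cyclic order. Indeed, they bound nested closed discs, which lie on their left. Join an interior point of the smaller disc to three common points by internally disjoint curves inside that disc. The order of these curves determines the order of the three points on both boundaries.

Halve $\{1,\dots,\delta\}$ recursively into *blocks*. For a block $J$, let $Q_J$ be the set of faces lying on every $Z_s$ with $s\in J$. As long as $Q_J$ is empty, we use a parallel operation on the closed terms of the two halves of $J$. When $Q_J$ first becomes non-empty, we apply the closing operation at one of its faces.

It remains to represent the sum, over $s\in J$, of the subpaths of $Z_s$ between two given faces of $Q_J$. If these faces coincide, the subpaths are the whole cycles. By (b), the subpaths meet the same faces of $Q_J$ in the same order. Split them at all these faces by a balanced tree of series operations. If $|J|=1$, the pieces are single arcs. Otherwise, represent each piece by a parallel operation on the two halves of $J$, and continue recursively.

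The resulting height is $O(\log^2N)$. At block $J$ we pay once for each face of $Q_J$ that is not common to all cycles of the parent block. By (a), a face is paid for in at most two blocks of each size. The term thus costs at most $\beta$ times the cost of the children of the chain. Joining the chains of $\mathcal F_v$ by a balanced tree of parallel operations gives $\tau^*$. □

### 2.3 Recursion relations

Fix $v$, and put

$$\theta=8\beta\lambda/\delta,\qquad \mathrm{val}(\tau)=\mathrm{cost}(\tau)-\theta\pi(\tau),\qquad\eta=1/(2\Delta).$$

Let $R_{\max}=O(N)$ be the number of resources. Let $u_i$ be the capacity of resource $i$, and $\ell_i(g)$ its load under a multiset $g$ of arcs. Define

$$\omega_i(g)=\Big(1+\frac{\eta}{u_i}\Big)^{\ell_i(g)},\qquad \Phi(g)=\frac1{R_{\max}}\sum_i\omega_i(g),\qquad p_g(\tau)=\frac{\eta}{R_{\max}}\sum_i\omega_i(g)\frac{\ell_i(\tau)}{u_i}.$$

The procedure $\mathrm{Best}(T,s,g)$ takes a type $T$, which may be the closed type, a height bound $s\le\Delta$, and a multiset $g$. Its candidates include the terms of height zero of type $T$. If $s\ge1$, it also tries every operation producing $T$ from types $T_1,T_2$, with operands

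$$\tau_1=\mathrm{Best}(T_1,s-1,g),\qquad\tau_2=\mathrm{Best}(T_2,s-1,g+\tau_1).$$

A closing operation has only the first operand. The procedure fails if there is no candidate. Otherwise it returns a candidate minimising

$$\mathrm{val}(\tau)+(1-\eta s)\big(\Phi(g+\tau)-\Phi(g)\big).\tag{5}$$

There are $O(N\log N)$ recursive calls at each step, and all numbers are rationals with $2^{O(\Delta)}$ bits. The running time is $N^{O(\Delta)}=2^{O(\log^3N)}$.

We claim that if a term $\tau^\circ$ of type $T$ and height at most $s$ respects the capacities, then the minimum in (5) exists and is at most $\mathrm{val}(\tau^\circ)+p_g(\tau^\circ)$.

For height zero this follows from $\Phi(g+\tau^\circ)-\Phi(g)=p_g(\tau^\circ)$. Otherwise, consider the candidate $\tau$ built with the last operation of $\tau^\circ$. Let $\tau_1^\circ,\tau_2^\circ$ be the operands of $\tau^\circ$. Since $\ell_i(\tau_2^\circ)\le u_i$,

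$$p_{g+\tau_1}(\tau_2^\circ)\le p_g(\tau_2^\circ)+\eta\big(\Phi(g+\tau_1)-\Phi(g)\big).$$

Adding the two induction hypotheses and the payment for the operation gives

$$\mathrm{val}(\tau)+\big(1-\eta(s-1)\big)\big(\Phi(g+\tau)-\Phi(g)\big)\le\mathrm{val}(\tau^\circ)+p_g(\tau^\circ)+\eta\big(\Phi(g+\tau_1)-\Phi(g)\big).$$

As $\Phi(g+\tau_1)\le\Phi(g+\tau)$, the claim follows. The closing operation is handled in the same way with one operand.

*Proof of Lemma 1.* Let $v$ and $\tau^*$ be given by Lemma 2. Then $k_v+\mathrm{val}(\tau^*)<-\beta\kappa\le-2$ and $p_\emptyset(\tau^*)\le\eta$. By the claim, the term $\tau=\mathrm{Best}(\text{closed},\Delta,\emptyset)$ satisfies

$$k_v+\mathrm{cost}(\tau)+\tfrac12(\Phi(\tau)-1)<\theta\pi(\tau).\tag{6}$$

It has at most $2^\Delta$ arcs, so $\Phi(\tau)\le1+2^{\Delta+1}\theta\, b(H)=2^{O(\Delta)}$. Bernoulli's inequality gives $\omega_i\ge(1+\eta)^{\ell_i/u_i}$. Hence every load is at most $\chi$ times the capacity, for an integer $\chi=O(\Delta^2)$.

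Let $h$ be the potential of $\tau$. It increases along an ordinary dart by at most $\chi$ times the length of the dart. It varies by at most $\chi\delta$ on the ring of a node $u\ne v$. Passing through the hub shows that it varies by at most $2\chi\delta$ on the ring of $v$. It is constant on the ring of every node $u\neq v$ whose face was not paid for.

For $j\ge0$ define

$$h_j=\min\{\max\{h-2\chi\delta j,\,0\},\ 2\chi\delta\},$$

and let $Y_j$ be the set of nodes on whose ring $h_j$ is not constant. Each node belongs to at most two of these sets, so $\sum_jk(Y_j)\le2(k_v+\mathrm{cost}(\tau))$.

We have $h_j(r)=0$. Once the ring edges of $Y_j$ are removed from $\Gamma$, the function $h_j/\chi$ increases along each dart by at most its length. Therefore $\varphi_{Y_j}\ge h_j/\chi$. Since $h_j/(\chi m\delta)\le1$, identity (4) gives $\mathrm{gain}(Y_j)\ge\sum_tb_th_j(t')/(\chi m\delta)$. Using $\sum_jh_j\ge h$ and (6), we obtain

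$$\sum_j\mathrm{gain}(Y_j)\ge\frac{\pi(\tau)}{\chi m\delta}>\frac{\sum_jk(Y_j)}{16\beta\chi m\lambda}.$$

Some $Y_j$ thus satisfies the lemma with $\rho_0=16\beta\chi m$. The algorithm tries every $v$ and every $j$ with $h_j\not\equiv0$, and tests the required inequality directly. □

### 2.4 Proof of Proposition 1

We may assume $L\le N$. If $b(H)=0$, take $X=\emptyset$. If $\lambda b(H)\ge N$, take $X=V(H)$. So assume $\lambda<N$, and start with $X=\emptyset$.

Define the deficit $e_t=\max\{0,L+1-d_{H-X}(A,t)\}$. Divide the nodes of positive deficit into the $J=\lfloor\log(L+1)\rfloor+1$ classes $U_j=\{t:2^j\le e_t<2^{j+1}\}$. For each $j$, run the algorithm of Lemma 1 on $H-X$, with $b$ restricted to $U_j$, with $\delta=2^j$, and with $J\lambda$ in place of $\lambda$. As soon as a run returns a set $Y$, add it to $X$ and start again. Such a set has positive gain and is non-empty, so there are at most $N$ restarts.

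At the end all runs have failed. A node of $U_j$ that $S$ pushes beyond distance $L$ has its distance increased by at least $2^j$. By Lemma 1, these nodes have weight at most $k(S\cap H)/(J\lambda)$. Summing over $j$ gives (3).

To bound the cost, consider $\Psi=\sum_tb_t\ln(1+e_t)$. Lowering a deficit in $U_j$ by $a\le2^j$ lowers $\ln(1+e_t)$ by at least $a/2^{j+1}$. Adding $Y$ therefore lowers $\Psi$ by at least $\mathrm{gain}(Y)/2$. It follows that $k(X)\le2\rho_0J\lambda\, b(H)\ln(L+2)$. □

## 3 Covering a planar graph by stable cells

A *cell* of $H$ is a pair $(B,A)$ with $A\subseteq B\subseteq V(H)$, of one of two kinds. In a *point cell*, $|A|\le1$. An *anchored cell* comes with a connected set $R\subseteq V(H)\setminus B$, its *anchor*, which is adjacent to every node of $A$.

Given $b$, $L$ and $\lambda$, a cell is *stable* if, for every $S$,

$$b\{t\in B:\ d_B(A,t)\le2L<d_{B-S}(A,t)\}\le k(S\cap B)/\lambda.\tag{7}$$

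The cell *covers* a set $Q$ if $Q\subseteq B$ and $d_B(A,t)\le2L$ for all $t\in Q$. Put $\mu=4\lceil\log N\rceil+4$.

**Lemma 3:** Given $H$, $b$, an integer $L\ge1$ and $\lambda>0$, one can compute in time $2^{O(\log^3N)}$ a set $X$ and a family of stable cells such that:

(i) $k(X)\le\mu\rho\lambda\, b(H)$;

(ii) each node belongs to the set $B$ of at most $\mu$ cells;

(iii) every non-empty set $Q\subseteq V(H)\setminus X$ that induces a connected subgraph of diameter at most $L$ is covered by a cell.

*Proof.* We treat the components of $H$ separately, so let $H$ be connected. We grow connected sets $\emptyset=R_0\subset R_1\subset\cdots$.

At step $s$, let $H_s=H-R_s$ and let $A_s$ be the set of neighbours of $R_s$ in $H_s$. Choose $x_s\in A_s$, or any node if $s=0$. Apply Proposition 1 to $H_s$ twice, with threshold $2L$. The source set $A_s$ gives a set $X'_s$, and the source set $\{x_s\}$ gives a set $X''_s$. We obtain two stable cells,

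$$(H_s-X'_s,\ A_s\setminus X'_s)\qquad\text{and}\qquad(H_s-X''_s,\ \{x_s\}\setminus X''_s).$$

The first is anchored at $R_s$ if $s\geq1$, and the second is a point cell. Put

$$R_{s+1}=R_s\cup\{x_s\}\cup\{t:\ d_{H_s-X'_s}(A_s,t)\le L\}.$$

Paying for all these steps would be too expensive, so we retain only two. Let $s$ be the index with $|R_s|\le|V(H)|/2<|R_{s+1}|$. Keep the deleted sets and the cells of step $s$, and of step $s-1$ if it exists. Then recurse on the disjoint graphs $R_s$ and $H-R_{s+1}$.

The recursion has at most $\log N+1$ levels. Each level costs at most $4\rho\lambda\, b(H)$ and places each node in at most four cells. This proves (i) and (ii).

For (iii), we use induction. If $Q$ avoids $R_{s+1}$, it is covered in the second recursive call.

Suppose that $s\ge1$ and $Q$ meets $R_{s-1}$. Every node of $Q\setminus R_{s-1}$ is reached from $A_{s-1}$ by a path of length at most $L$ in $Q\setminus R_{s-1}$. This path avoids $X'_{s-1}$. Hence $Q\subseteq R_s$, and $Q$ is covered in the first recursive call.

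In the remaining case there is a retained step $q$ such that $Q$ avoids $R_q$ and contains a node $y\in R_{q+1}$. If $y=x_q$, the point cell of step $q$ covers $Q$. Otherwise $y$ is within distance $L$ of $A_q$ in $H_q-X'_q$, and the anchored cell covers $Q$. □

## 4 D-CNP over planar graphs

Let $c_S(l)$ denote the total weight of the pairs with $d_S(i,j)\le l$. We first treat a single threshold, with an additive error.

### 4.1 The algorithm for one threshold

The input includes an integer $l\ge1$ and a number $0<\gamma<1$. Let $W>0$ be the total pair weight. Set

$$\xi=\frac\gamma9,\qquad\Lambda=\frac{4\mu^4\rho}{\xi},\qquad\lambda_4=\frac{\mu^3K}{\xi W},\qquad\lambda_q=\Lambda\lambda_{q+1}\quad(q=1,2,3).$$

The prices decrease so that each round is stable against the deletions made in later rounds. We use the radii $r_1=l$, $r_2=5l$ and $r_3=21l$, which satisfy $r_{q+1}=4r_q+l$.

Order each pair arbitrarily as $(i,j)$. A *group* $(B,\mathcal P)$ consists of a set of nodes and a set of pairs with ends in $B$. Its node weight $b_t$ is the total weight of the pairs of $\mathcal P$ containing $t$. Initially there is one active group, containing all nodes and all pairs.

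**Rounds $q=1,2,3$.** For each active group $(B,\mathcal P)$, apply Lemma 3 to $B$ with its node weights, $L=2r_q$ and $\lambda=\lambda_q$. Add the returned set $Y$ to $X_q$.

Drop each pair of $\mathcal P$ whose distance in $B-Y$ exceeds $l$. For every other pair $(i,j)$, the ball of radius $r_q$ around $i$ in $B-Y$ contains $j$ and has diameter at most $2r_q$. Assign the pair to a cell covering this ball.

Each cell, with the pairs assigned to it, forms a group of round $q$. Groups in point cells are *finished*. Groups in anchored cells are the active groups for the next round.

**Round 4.** Consider an active group of round 3, with cell $(B,A)$ and anchor $R$. In a plane embedding, contract $R$ and keep one edge from it to each node of $A$. This orders $A$ cyclically.

For every interval $I$ of this order, apply Proposition 1 to $B$ with source set $I$, the node weights of the group, threshold $85l$ and price $\lambda_4$. Call the result $X_I$. Choose the interval that minimises the weight of the pairs of the group within distance $l$ in $B-X_I$. Add its set $X_I$ to $X_4$.

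The output is $X=X_1\cup X_2\cup X_3\cup X_4$.

### 4.2 Analysis

**Proposition 2:** The set $X$ has cost at most $\Lambda^4K=O(K\gamma^{-4}\log^{48}N)$. For every $S$ with $k(S)\le K$,

$$c_X(l)\le c_S(506\,l)+\gamma W.$$

*Proof.* The groups of one round have disjoint sets of pairs, so their node weights sum to at most $2W$. Hence $k(X_q)\le2\mu\rho\lambda_qW$ for all $q$. This gives $k(X)\le4\mu\rho\lambda_1W=\Lambda^4K$, and also

$$\frac{\mu^3K}{\lambda_q}\le\xi W,\qquad\frac{\mu^3}{\lambda_q}\sum_{p>q}k(X_p)\le\xi W.\tag{8}$$

By Lemma 3(ii), every node lies in at most $\mu^3$ cells of each round.

For a pair $(i,j)$, denote its successive cells by $(B_q,A_q)$, and put $B_0=V$. The assignment rule has the following consequence.

(∗) If the pair is assigned in round $q$, then $B_q$ contains every path of $B_{q-1}-X_q$ that starts at $i$ and has length at most $r_q$, or starts at $j$ and has length at most $r_q-l$.

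In particular, every path of length at most $l$ from $i$ in $G-X$ stays in all the cells of the pair. So dropped pairs, and pairs separated beyond $l$ in round 4, do not contribute to $c_X(l)$.

*Good pairs.* Fix $S$ with $k(S)\le K$. Call a pair *good* if, for each round $q\le3$ in which it was assigned, both of its ends are within distance $4r_q$ of $A_q$ in the graph

$$B_q-\Big(S\cup\bigcup_{q<p\le3}X_p\Big).$$

By the covering property, both ends are within distance $4r_q$ of $A_q$ in $B_q$. Apply (7) to every cell of round $q$ with the deleted set displayed above. By (8), the pairs that fail in this round have weight at most $2\xi W$. The pairs that are not good therefore have weight at most $6\xi W$.

Call a pair *far* if it is good and $d_S(i,j)>506l$. The pairs that are not far have weight at most $c_S(506l)+6\xi W$. It remains to show that the far pairs contribute at most $3\xi W$ to $c_X(l)$.

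A finished group has no far pair, because both ends of a good pair are within distance $84l$ of the same node in $G-S$.

*At most two clusters.* Consider an active group of round 3. Its successive anchors satisfy

$$R_1\subseteq V\setminus B_1,\qquad R_2\subseteq B_1\setminus B_2,\qquad R_3\subseteq B_2\setminus B_3.$$

They are connected, pairwise disjoint, and disjoint from $B_3$. Put $F=B_3-S$.

Let $t$ be an end of a good pair of the group. Its path to $A_1$ has length at most $4l$ and avoids $S\cup X_2\cup X_3$. Two applications of (∗) show that this path lies in $B_3$. Its path to $A_2$ has length at most $20l$ and avoids $S\cup X_3$, so it also lies in $B_3$. Its path to $A_3$ lies in $F$ and has length at most $84l$.

The ball of radius $84l$ around $t$ in $F$ is thus adjacent to $R_1$, $R_2$ and $R_3$. Three disjoint such balls would give a $K_{3,3}$ minor of $G$. Consequently, among any three ends of good pairs of the group, two are within distance $168l$ in $F$.

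*Separating the clusters.* Suppose that the group has a far pair $(y,y')$. Every end of a good pair is then within distance $168l$ of $y$ or of $y'$ in $F$. Let $D$ and $D'$ be the balls of radius $253l$ around $y$ and $y'$ in $F$. They are connected and disjoint, and they avoid $R_3$. By planarity, $D\cap A_3$ and $D'\cap A_3$ do not interleave in the cyclic order. So there is an interval $I$ that contains $D\cap A_3$ and avoids $D'$.

Take any far pair of the group. Its ends are more than $336l$ apart in $F$. Hence one end $u$ is within $168l$ of $y$, and the other end $u'$ is within $168l$ of $y'$.

The ball of radius $85l$ around $u'$ in $F$ lies in $D'$, so $d_F(I,u')>85l$. By (3), outside a set of nodes of weight at most $k(S\cap B_3)/\lambda_4$, this implies

$$d_{B_3-X_I}(I,u')>85l.$$

Next apply (7) to the cell $(B_3,A_3)$ with the deleted set $S\cup X_I$. Outside a set of nodes of weight at most $(k(S\cap B_3)+k(X_I))/\lambda_3$, the node $u$ has a path of length at most $84l$ to $A_3$ in $F-X_I$. This path lies in $D$, so it ends in $I$. Thus

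$$d_{B_3-X_I}(I,u)\le84l.$$

The two displayed inequalities show that $u$ and $u'$ are more than $l$ apart in $B_3-X_I$. The far pairs of the group that remain within distance $l$ under $X_I$ therefore have weight at most

$$\frac{k(S\cap B_3)}{\lambda_4}+\frac{k(S\cap B_3)+k(X_I)}{\lambda_3}.\tag{9}$$

The interval chosen by the algorithm leaves no more weight within distance $l$ than $I$ does. So the group contributes to $c_X(l)$ at most (9) plus the weight of its pairs that are not far. A group with no far pair contributes at most the latter weight.

Over all groups, the sum of (9) is at most

$$\frac{\mu^3K}{\lambda_4}+\frac{\mu^3K}{\lambda_3}+\frac{2\rho\lambda_4W}{\lambda_3}\le3\xi W.$$

The total error is at most $9\xi W=\gamma W$. □

### 4.3 Results

**Theorem 1:** Let $\sigma=1012$. Consider a D-CNP instance over a planar graph, with integer edge weights, costs and pair weights of total at most $N$, and let $0<\varepsilon\le1$. A deterministic algorithm computes in time $2^{O(\log^3N)}$ a set $X$ of cost $O(K\varepsilon^{-4}\log^{50}N)$ such that

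$$c_X(l)\le(1+\varepsilon)\,c_S(\sigma l)$$

for every real $l\ge0$ and every set $S$ with $k(S)\le K$.

*Proof.* If $K\ge N$ or $\varepsilon<1/N$, take $X=V$. Otherwise put $\gamma=\varepsilon/4$, and fix a power of two $l\le2N$.

Apply Proposition 2 at most $T=\lceil\log N\rceil+1$ times, accumulating the deleted nodes. In each application, keep only the weights of the pairs that are still within distance $l$, and stop if their total is zero. Let $a_t$ be this total after $t$ applications. For every feasible $S$ we have $a_{t+1}\le c_S(506l)+\gamma a_t$. Hence

$$a_T\le\frac{c_S(506l)}{1-\gamma}+\gamma^TN\le\Big(1+\frac\varepsilon3\Big)c_S(506l)+\frac\varepsilon4.$$

Both $a_T$ and $c_S(506l)$ are integers, so $a_T\le(1+\varepsilon)c_S(506l)$.

Let $X$ be the union of the sets obtained for all these values of $l$. There are $O(\log^2N)$ applications of Proposition 2, which gives the bounds on cost and time. For a real $l\in[1,N]$, round $l$ up to a power of two. For $l<1$ we have $c_X(l)=0$, and for $l>N$ we have $c_X(l)=c_X(N)$. □

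**Corollary 1:** The set $X$ of Theorem 1 satisfies (2) for every non-negative, non-increasing function $f$ with $f(\infty)=0$.

*Proof.* Let $S$ be optimal for $f$, and let $y\ge0$. Consider the pairs with $f(\sigma d_X)>y$. If there are any, let $l$ be the largest value of $d_X$ among them. Their weight is at most $c_X(l)\le(1+\varepsilon)c_S(\sigma l)$. Every pair with $d_S\le\sigma l$ satisfies $f(d_S)\ge f(\sigma l)>y$. So the weight of the pairs with $f(\sigma d_X)>y$ is at most $1+\varepsilon$ times the weight of those with $f(d_S)>y$. Integrating over $y$ gives (2). □

**Corollary 2:** Consider a planar graph with integer data of total at most $N$, and a list of pairs. Suppose that some set of cost at most $K$ puts all listed pairs at distance greater than $l$. Then a set of cost $O(K\log^{50}N)$ that puts them all at distance greater than $l/\sigma$ can be found in time $2^{O(\log^3N)}$.

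*Proof.* Give weight 1 to the listed pairs and 0 to the others, and apply Theorem 1 with $\varepsilon=1$. □

**Remark 1:** Some violation of the budget is unavoidable, even over stars. Given a graph, create a leaf of cost 1 for each of its nodes and a pair of weight 1 for each of its edges. Make the centre prohibitively expensive and let $f$ equal 1 at all finite distances. The sets of leaves with objective value zero are exactly the vertex covers. By [9], no quasi-polynomial time algorithm achieves (2) with cost at most $1.36K$, unless NP has quasi-polynomial time algorithms.

Table 1 lists the guarantees for the usual distance functions.

| Distance function | Guarantee for $X$ |
|---|---|
| Class 1, threshold $l$ | $c_X(l/\sigma)\le(1+\varepsilon)\mathrm{OPT}_f$ |
| Class 2, $\max\{M-d,0\}$ | $\sum c_{ij}\max\{M-\sigma d_X(i,j),0\}\le(1+\varepsilon)\mathrm{OPT}_f$ |
| Class 3, $p^d$ | $\sum c_{ij}\,p^{\sigma d_X(i,j)}\le(1+\varepsilon)\mathrm{OPT}_f$ |
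| $d^{-\alpha}$, with efficiency at $\alpha=1$ | $\sum c_{ij}\,d_X(i,j)^{-\alpha}\le(1+\varepsilon)\sigma^\alpha\,\mathrm{OPT}_f$ |

Table 1: Results for the D-CNP over planar graphs. The same set $X$, of cost $O(K\varepsilon^{-4}\log^{50}N)$, satisfies all rows.

## 5 Conclusions

Over planar graphs with polynomially bounded data, the D-CNP can be approximated in quasi-polynomial time with a polylogarithmic increase of the budget and a constant loss in the distances. The guarantee holds for arbitrary pair weights and any distance threshold. The distance function need not be known when the nodes are chosen.

The result is theoretical. We have not optimised the constant $\sigma$ or the exponent of the logarithm, and both are far too large for practical use.

Three questions remain open. The first is whether the running time can be made polynomial; Lemma 1 is the only step that is not. The second is whether $\sigma$ can be brought down to $1+\varepsilon$, since Proposition 1 loses nothing in the distances. The third is whether the theorem extends to graphs excluding a fixed minor, which would require replacing both the duality of Section 2 and the cyclic order used in round 4.
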